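# Hardness of Overparameterized Ham Sandwich Cuts and Binary Hash Balancing via Cascading Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical hash code uses one set of activations for all the nodes at a level of its tree. Suppose a level is binary and affine on fixed features, and the earlier levels are fixed. Filling its buckets evenly then means bisecting $j$ point sets in $\mathbb R^m$ with one hyperplane. Such a ham sandwich cut exists whenever $m\ge j$, and finding one was known to be hard up to $m=j+j^{1-\delta}$. We prove that it is PPAD-hard when $m\ge Cj$, for every constant $C$, even if an inverse polynomial imbalance depending on $C$ is allowed. If some problem in PPAD requires time $2^{n^{\Omega(1)}}$, there is no polynomial time algorithm even for $m\ge j^{1+\gamma}$, for some $\gamma>0$. The proof composes odd polynomial maps that shrink the dimension by a constant factor and whose approximate zeros all encode solutions of a PPAD-complete problem.

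## 1. Introduction

A learned hash table speeds up search only to the extent that it spreads the data over its buckets. Jeong, Kim and Song [14] address $d^k$ buckets with $dk$ activations by taking an argmax at each of $k$ levels. They discourage unused buckets by solving a minimum cost flow problem per level, with a penalty on items that share a parent. The flow assigns codes to a minibatch. At inference the network must produce the codes itself, and in their ImageNet experiments only its last affine layer is trained.

This raises the question of whether balanced *weights* can be found as efficiently as balanced *codes*. For a binary level, one hyperplane has to halve all $j$ nodes of the previous level. When the feature dimension $m$ equals $j$, this is the PPA-complete ham sandwich problem [9]. The natural remedy is to use wider features. With $m=1000j$ there are a thousand unknowns for each equation, and the known hardness proofs no longer apply.

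We show that in the worst case no constant factor is enough: the problem is PPAD-hard for $m\ge Cj$, whatever the constant $C$. To our knowledge, hardness was not known even for $m=1.01j$. The result concerns one binary level given the earlier ones, and balance that is exact or within an inverse polynomial. Some such restriction on accuracy is needed, since a root mean square imbalance of $O(\sqrt{j/m})$ is easy to reach for equal sets in general position.

Our reduction starts from a polynomial map that removes a fixed fraction of the dimensions. The map is odd, so it has nontrivial zeros by the Borsuk–Ulam theorem. We arrange that each of them contains a solution of a hard problem. This property survives composition, so a cascade of such maps removes almost all the dimensions. We then express the outputs of the cascade as imbalances of point sets.

## 2. Related works

Jeong and Song [15] introduced minimum cost flow for learning sparse hash codes, and [14] extended it to trees. Their exactness theorems concern the assignment of codes. We study the computation of weights.

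Papadimitriou [18] posed the ham sandwich cut as a total search problem. It can be solved in time $N^{O(j)}$ for $N$ points [16], and Filos-Ratsikas and Goldberg [9] proved it PPA-complete. Deligkas, Fearnley, Hollender and Melissourgos [6], following [10], extended this to constant imbalance and $m=j+j^{1-\delta}$. The surplus is handled there by taking more copies of a hard instance than there are spare dimensions, which cannot work for a linear surplus. We obtain hardness for the subclass PPAD and for smaller imbalance, at arbitrarily large ratios $m/j$. On the algorithmic side, Alon and Graur [3] split necklaces efficiently with $O(j\log N)$ cuts. This handles points on the moment curve once $m$ is of order $j\log N$.

Iterating a compression function while keeping its violations hard to find is familiar from cryptographic hashing [5]. Gao, Roghani, Rubinstein and Saberi [12] use a recursive construction to prove that a relaxed Sperner problem is PPAD-hard. Their instances are circuits on exponentially fine grids, whereas explicit point sets require us to keep the degree and the precision small. Our other tools adapt real expander codes [13, 19], distance amplification [2], and the representation of functions as averages of thresholds [4].

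## 3. Problem formulation

We use the hash function of [14] with branching factor $d=2$, one bucket per item, and affine activations on fixed features $x\in\mathbb Q^m$. The first $k-1$ levels divide the data into $j=2^{k-1}$ sets $X_1,\dots,X_j$. The last level compares two activations, so it is described by a *head* $(\theta,b)\ne0$. An item goes to the first child of its node if $\theta^\top x+b\ge0$, and to the second otherwise.

A head is **$\varepsilon$-balanced** if, for every $i$, each open side of $\theta^\top x+b=0$ contains at most $(1+\varepsilon)|X_i|/2$ points of $X_i$. A $0$-balanced head is a **ham sandwich cut**, and one exists whenever $m\ge j$. If the sets also have even sizes and their union is in general position, some cut has exactly half of each set on each open side [17, Section 3.1].

Suppose the sets have equal size, and write the sizes of the two children of $X_i$ as $(1\pm e_i)|X_i|/2$. The speedup factor is the reciprocal of the probability that two independent uniform items share a bucket:

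$$\mathrm{SUF}=\frac{2^k}{1+\frac1j\sum_i e_i^2}.\tag{1}$$

We reduce from **Pure-Circuit**, which is PPAD-complete [7]. An instance has $r$ nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

To *round* $y\in\mathbb R^r$, replace entries at most $0.1$ by $0$, entries at least $0.9$ by $1$, and the others by $\bot$.

Unmarked norms are Euclidean, and constants in $O(\cdot)$ are absolute unless they depend on a parameter stated to be fixed. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

## 4. Methods

Section 4.1 defines the compression map, Section 4.2 gives the reduction, and Section 4.3 treats approximate balance.

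### 4.1. Compressing with hidden zeros

Fix a Pure-Circuit instance. Lemma 2 encodes it as a polynomial map $G:\mathbb R^r\to\mathbb R^r$ of constant degree $E$. Every $y$ with $\|G(y)\|\le0.01$ rounds to a solution, and $y^\top G(y)\ge0$ far from the origin.

For $a\ge r$, Lemma 1 supplies matrices $S,T\in\mathbb Q^{Ka\times a}$, where $K$ is an absolute constant. For $u\in\mathbb R^a$, define the $Ka\times r$ matrix $B(u)$ by

$$B(u)y=(Su)\odot T(y,0),$$

where $\odot$ is the entrywise product and $y$ is padded with zeros. This matrix is linear in $u$, and it is injective for every $u\neq0$. For $v\in\mathbb R^{Ka}$, set

$$y(u,v)=\frac{B(u)^\top v}{\|u\|^2},\qquad 
\Phi(u,v)=\eta\,\big(\|u\|^2+\|v\|^2\big)^E\,v+\|u\|^{2E}\,B(u)\,G\big(y(u,v)\big),\tag{2}$$

with a small $\eta>0$. The denominators cancel, so $\Phi:\mathbb R^{(K+1)a}\to\mathbb R^{Ka}$ is a homogeneous polynomial map of odd degree $D_0=2E+1$.

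The first term alone would vanish on the whole subspace $v=0$. The second term moves these zeros to the points where $y(u,v)$ nearly solves $G=0$. Lemma 3 shows that there are no other approximate zeros on the unit sphere.

### 4.2. Reduction of Pure-Circuit to balancing

**Theorem 1.** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Given a Pure-Circuit instance with $r\ge2$ nodes and an integer $R\ge2$, it runs in time $r^{R^c}$ and outputs a rational $\varepsilon\in[r^{-R^c},1)$ and sets $X_1,\dots,X_j\subset\mathbb Q^m$ such that:*

1. *The number $j=2^{k-1}$ depends only on $r$, with $r\le j\le cr$, and $Rj\le m\le3Rj$.*
2. *The sets have the same even size, their union is in general position, and they are the parts into which $k-1$ coordinate hyperplanes cut that union.*
3. *Any rational $\varepsilon$-balanced head yields a solution of the instance, in time polynomial in $r^{R^c}$ and the bit length of the head.*

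*Proof.* We use Lemmas 1–4, which are stated after the proof.

**The cascade.** Put $n_0=2K(K+1)r$, and let $j=2^{k-1}$ be the least power of two with $j\ge2Kn_0$. Define

$$a_t=\lfloor n_t/K\rfloor,\qquad n_{t+1}=(K+1)a_t .$$

Then $a_t\ge r$ and $(1+\frac1{2K})n_t\le n_{t+1}\le2n_t$. Let $L$ be the first index with $n_L\ge Rj$, and write $n=n_L$. We have $L=O(\log R)$ and $n\le2Rj$.

Let $\Phi_t:\mathbb R^{n_{t+1}}\to\mathbb R^{n_t}$ be the map (2) for $a=a_t$, with its output padded by zeros. The composition

$$P=\Phi_0\circ\Phi_1\circ\dots\circ\Phi_{L-1}:\mathbb R^n\to\mathbb R^{n_0}$$

is homogeneous of odd degree $D=D_0^L=R^{O(1)}$. Weight is submultiplicative, so the coordinates of $P$ have weight $(rR)^{O(D)}$.

Call $w\in\mathbb R^n$ *revealing* if, during the evaluation of $P(w)$, some stage receives an input $(u,v)$ with $u\ne0$ and $\|G(y(u,v))\|\le0.01$. This property is unchanged when $w$ is multiplied by a nonzero scalar. By Lemma 2, a revealing vector yields a solution.

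By Lemma 3, there is $\zeta=(rR)^{-O(1)}\le1$ with the following property. If $w$ is not revealing, each stage sends its input, of norm $s$, to an output of norm at least $\zeta s^{D_0}$. Hence

$$\|P(w)\|\ge\zeta^{D}\quad\text{for every unit vector $w$ that is not revealing.}\tag{3}$$

**The point sets.** The side of a hyperplane on which a point lies does not depend on the scale of the normal vector. Each point set therefore needs linear forms against which to measure that scale. A few forms may all vanish at $w$, so we use Lemma 1 again to make sure that one set has both a large output and a usable scale.

Take $S,T$ from Lemma 1 with $a=n_0$. Split $w$ into $q=\lceil n/n_0\rceil=O(R)$ blocks $w^1,\dots,w^q\in\mathbb R^{n_0}$, padding the last block with zeros. For $1\le i\le Kn_0$, define

$$Q_i(w)=(SP(w))_i,\qquad Z_i(w)=\Big(\sum_{l=1}^q(Tw^l)_i^2\Big)^{1/2}.$$

The rows of $T$ have norm at most $1$, so $Z_i(w)\le\|w\|$.

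Let $w$ be a unit vector that is not revealing. Its largest block has norm at least $1/q$. Apply Lemma 1 to $P(w)$ and this block. By (3), there is an index $i$ with

$$|Q_i(w)|\ge\alpha,\qquad \alpha\le Z_i(w)\le1,\qquad\text{where }\alpha=n_0^{-K}\zeta^D/q .$$

Now apply Lemma 4 to each pair $(Q_i,Z_i)$, with a common weight bound $\Lambda=(rR)^{O(D)}$. We obtain multisets $Y_1,\dots,Y_{Kn_0}\subset\mathbb Q^n$ of equal size and numbers $\varepsilon,\tau\in(0,1)$ such that:

> $(\ast)$ For every unit vector $w$ that is not revealing, there are an index $i$ and a sign $s\in\{\pm1\}$ such that more than a $(1+\varepsilon)/2$ fraction of the points $x\in Y_i$ satisfy $s\,w^\top x>\tau$.

**The tree.** Give the $j$ nodes addresses $h\in\{\pm1\}^{k-1}$. Call the all-ones address and its $k-1$ neighbors the *anchors*. Since $j\ge Kn_0+k$, we can assign the multisets $Y_i$ to distinct addresses that are not anchors. Every remaining address, including each anchor, receives $|Y_1|$ copies of $0\in\mathbb Q^n$.

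Duplicate every point, and replace each point $x$ at address $h$ by $(x,h)\in\mathbb Q^m$, where $m=n+k-1$. Finally, move each point by at most $\nu=\tau/(4k)$ so that the union is in general position. This keeps the signs of the address coordinates. The resulting sets satisfy statements 1 and 2.

**Soundness.** Let $(\theta,b)$ be $\varepsilon$-balanced. Since $\varepsilon<1$, no set lies entirely on one open side. In particular $\theta\ne0$. For the analysis, rescale so that $\|\theta\|=1$, and write $\theta=(w,\omega)$ with $w\in\mathbb R^n$.

The points at an anchor $h$ lie within distance $\nu$ of $(0,h)$, so $|\omega^\top h+b|\le\nu$. Comparing the all-ones anchor with its neighbors gives $|\omega_l|\le\nu$ for every $l$. It follows that $\|w\|\ge1/2$, and that $|\omega^\top h+b|\le(2k-1)\nu$ at every address.

Thus the value of the head at the perturbed copy of $(x,h)$ differs from $w^\top x$ by at most $2k\nu=\tau/2\le\tau\|w\|$. If $w$ were not revealing, then $(\ast)$ applied to $w/\|w\|$ would put more than a $(1+\varepsilon)/2$ fraction of some set on one open side. This contradicts balance. So $w$ is revealing and yields a solution.

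Section 5 verifies the bounds on the running times and on $\varepsilon$. ∎

**Lemma 1.** *There is an absolute integer $K\ge2$ such that, for every $a\ge2$, one can compute in time $a^{O(1)}$ matrices $S,T\in\mathbb Q^{Ka\times a}$ with the following properties. Their rows have norm at most $1$, and for all $u,y\in\mathbb R^a$ some index $i$ satisfies both*

$$|(Su)_i|\ge a^{-K}\|u\|\qquad\text{and}\qquad|(Ty)_i|\ge a^{-K}\|y\|.$$

**Lemma 2.** *There is an absolute odd integer $E$ such that, from a Pure-Circuit instance with $r\ge2$ nodes, one can compute in polynomial time a polynomial map $G:\mathbb R^r\to\mathbb R^r$ and a positive integer $\rho=O(r^2)$ with the following properties. The coordinates of $G$ have degree $E$, rational coefficients and weight $O(1)$. If $\|G(y)\|\le0.01$, then $y$ rounds to a solution. If $\|y\|\ge\rho$, then $y^\top G(y)\ge0$.*

**Lemma 3.** *For $a\ge r$, one can choose rationals $\eta,\zeta\in[a^{-O(1)},1]$ so that the map (2) is computable in time $a^{O(1)}$, has coordinates of weight $a^{O(1)}$, and satisfies*

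$$\|\Phi(u,v)\|\ge\zeta\,\|(u,v)\|^{D_0}$$

*unless $u\ne0$ and $\|G(y(u,v))\|\le0.01$.*

**Lemma 4.** *Let $Q$ be a homogeneous rational polynomial on $\mathbb R^n$ of odd degree $D\ge3$, with weight at most an integer $\Lambda\ge1$. Let $t_1,\dots,t_q\in\mathbb Q^n$, let $Z(w)=(\sum_l(t_l^\top w)^2)^{1/2}$, and let $\alpha\in(0,1]$ be rational. Put*

$$\delta=\frac{\alpha^2}{\Lambda D^{D+3}},\qquad\varepsilon=\frac{\alpha\,\delta^D}{32\,\Lambda\,D!},\qquad\tau=\alpha\varepsilon .$$

*One can compute a multiset $Y\subset\mathbb Q^n$ with the following property. For every unit vector $w$ with $|Q(w)|\ge\alpha$ and $\alpha\le Z(w)\le1$, there is a sign $s$ such that more than a $(1+\varepsilon)/2$ fraction of $Y$ satisfies $s\,w^\top x>\tau$. The size of $Y$ depends only on $n,q,D,\Lambda,\alpha$. The running time is $(nqD\Lambda/\alpha)^{O(qD^2)}$ times a polynomial in the input length.*

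The four lemmas are proved in Section A of the supplementary material.

### 4.3. Approximate balancing

Extra dimensions do make approximate balance easy. The following is a short consequence of Forster's transform [11].

**Proposition 1.** *Suppose that $X_1,\dots,X_j\subset\mathbb Q^m$ are disjoint sets of equal size, and that their union has more than $m$ points and is in general position. A randomized algorithm finds, in expected polynomial time, a head with $\mathbb E\,e_i^2\le3j/m$ for every $i$. Consequently $\mathbb E\,\mathrm{SUF}\ge2^k/(1+3j/m)$.*

*Proof.* Lift each $x$ to $\tilde x=(x,1)$. By general position, no proper subspace of dimension $s$ contains more than an $s/(m+1)$ fraction of the lifted points. Under this condition, the algorithm of [8] finds an invertible matrix $A$ such that the unit vectors $u_x=A\tilde x/\|A\tilde x\|$ have second moment matrix at most $2I/(m+1)$. The second moment matrix $\Sigma_i$ over $X_i$ therefore has largest eigenvalue $\lambda\le2j/(m+1)$.

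Use the head $A^\top g$, with $g$ standard Gaussian. Let $\bar u_i$ be the mean of $u_x$ over $X_i$. For $|t|\le1$ we have $\frac2\pi\arcsin t\le\frac2\pi t+(1-\frac2\pi)t^2$. Hence

$$\mathbb E\,e_i^2=\frac1{|X_i|^2}\sum_{x,x'\in X_i}\tfrac2\pi\arcsin(u_x^\top u_{x'})\le\tfrac2\pi\|\bar u_i\|^2+\big(1-\tfrac2\pi\big)\operatorname{tr}\Sigma_i^2\le\lambda .$$

The last step uses $\bar u_i\bar u_i^\top\preceq\Sigma_i$ and $\operatorname{tr}\Sigma_i=1$. Sampling $g$ to polynomially many bits changes the partition with probability at most $1/m$, which gives the first claim. The second follows from (1) and Jensen's inequality. ∎

## 5. Implementation details

**Expanding the cascade.** Each coordinate of $P$ has at most $n^D$ monomials. The coefficients of all the stages have a common denominator of bit length $(rR)^{O(1)}$, and composition increases bit lengths by a factor $O(D)$. So $P$ and the $Q_i$ can be expanded exactly in time $(rR)^{O(D)}$.

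**Building the sets.** Both $\Lambda$ and $1/\alpha$ are at most $(rR)^{O(D)}$. Since $D=R^{O(1)}$ and $q=O(R)$, the calls to Lemma 4 take time $(rR)^{O(qD^3)}=r^{R^{O(1)}}$. The same expression bounds $1/\varepsilon$ and $1/\tau$.

**General position.** Add $\lambda(s,s^2,\dots,s^m)$ to the $s$-th point. The affine independence determinant of any $m+1$ points is then a polynomial in $\lambda$, whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have bit length polynomial in the instance size, so its nonzero roots have absolute value at least $2^{-\mathrm{poly}}$. A sufficiently small $\lambda>0$ of polynomial bit length therefore gives general position and moves every point by at most $\nu$.

**Decoding.** Given a head, take the first $n$ coordinates of $\theta$ and evaluate the $L$ stages in exact rational arithmetic. At each stage with $u\ne0$, round $y(u,v)$ and check the gates. Scale invariance makes normalization unnecessary. The time is polynomial in $r^{R^{O(1)}}$ and the bit length of the head. This completes the proof of Theorem 1.

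## 6. Consequences

**Corollary 1.** *Consider the problem of finding a ham sandwich cut of $j$ explicitly listed point sets in $\mathbb Q^m$.*

1. *For every fixed $C$, the problem is PPAD-hard on instances with $m\ge Cj$. For some $c'=c'(C)$, it is also PPAD-hard to find a head with speedup at least $(1-j^{-c'})2^k$, on such instances where speedup $2^k$ is attainable.*
2. *For every fixed $C$, a polynomial time algorithm for $m\ge j(\log j)^C$ would solve every problem in PPAD in quasipolynomial time.*
3. *For every fixed $\delta>0$ there is $\gamma>0$ such that a polynomial time algorithm for $m\ge j^{1+\gamma}$ would solve Pure-Circuit in time $2^{O(r^\delta)}$.*

*Proof.* For statement 1, apply Theorem 1 with a constant $R\ge C$. The sets have equal even size and are in general position, so speedup $2^k$ is attainable. By (1), speedup at least $(1-\varepsilon^2/(2j))2^k$ forces $\sum_ie_i^2\le\varepsilon^2$, and then the head is $\varepsilon$-balanced. Here $\varepsilon\ge j^{-R^c}$.

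For statement 2, take $R=\max\{2,\lceil(\log j)^C\rceil\}$. This is legitimate because $j$ depends only on $r$, and it makes $r^{R^c}$ quasipolynomial in $r$.

For statement 3, take $\gamma=\delta/(2c)$ and $R=\lceil j^\gamma\rceil$. Then $r^{R^c}=2^{O(r^{\delta/2}\log r)}$. ∎

## 7. Conclusion

An exactly balanced binary level can be PPAD-hard to find even when the feature dimension exceeds the existence threshold by any constant factor. The result is a worst-case statement about one affine level with the earlier levels fixed. It leaves open larger branching factors, the joint choice of all levels, hardness at constant imbalance, and the complexity when $m$ is an arbitrary power of $j$.

## Supplementary material

## A. Proofs of the lemmas

### A.1. Proof of Lemma 1

By [1], there is a constant $\Delta$, divisible by $4$, with the following property. For every sufficiently large $p$, one can construct in polynomial time a $\Delta$-regular graph on $p$ vertices whose nontrivial eigenvalues have absolute value at most $\Delta/16$. Take such a graph with $a\le p=O(a)$.

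Let $e(V,V')$ count the ordered adjacent pairs in $V\times V'$. The expander mixing lemma gives

$$\Big|e(V,V')-\frac{\Delta|V||V'|}{p}\Big|\le\frac\Delta{16}\sqrt{|V||V'|}.\tag{4}$$

Order the edges $e_1,\dots,e_\Delta$ at each vertex. Let $\mathcal C$ be the space of real edge labelings $x$ that satisfy, at every vertex,

$$\sum_{s=1}^\Delta s^l\,x_{e_s}=0\qquad(0\le l<\Delta/4).$$

Its dimension is at least $p\Delta/2-p\Delta/4\ge a$. By the Vandermonde determinant, a nonzero solution of the equations at one vertex has more than $\Delta/4$ nonzero entries. By compactness, there is an absolute $\kappa\in(0,1)$ such that at least $\Delta/4$ of its entries have magnitude at least $\kappa$ times the largest.

For nonzero $x\in\mathcal C$, let $V_t(x)$ be the set of vertices that meet an edge with $|x_e|\ge\kappa^t\|x\|_\infty$. These sets are nonempty and increase with $t$. Each vertex of $V_t$ has at least $\Delta/4$ neighbors in $V_{t+1}$. If $|V_{t+1}|\le p/8$, then (4) gives

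$$\frac{|V_t|}4\le\frac{|V_t|}8+\frac1{16}\sqrt{|V_t||V_{t+1}|},$$

so $|V_{t+1}|\ge4|V_t|$. Therefore $|V_{t_*}(x)|>p/8$ for $t_*=\lceil\log_2p\rceil$. Using (4) again, for any nonzero $x,x'\in\mathcal C$ some vertex of $V_{t_*}(x)$ is adjacent to some vertex of $V_{t_*}(x')$.

Compute a rational matrix $U$ with $a$ orthogonal columns in $\mathcal C$, each of norm between $1/2$ and $1$. Gram–Schmidt orthogonalization followed by scaling with powers of two does this in polynomial time. The rows of $U$ have norm at most $1$, and $\|Uu\|_\infty\ge\|u\|/(2\sqrt{p\Delta})$.

An index $i$ consists of an ordered pair of adjacent vertices, an edge $e$ at the first, and an edge $e'$ at the second. There are $p\Delta^3$ indices. Set $(Su)_i=(Uu)_e$ and $(Ty)_i=(Uy)_{e'}$. For nonzero $u$ and $y$, the adjacency found above gives an index at which

$$\min\Big\{\frac{|(Su)_i|}{\|u\|},\frac{|(Ty)_i|}{\|y\|}\Big\}\ge\frac{\kappa^{t_*}}{2\sqrt{p\Delta}}=a^{-O(1)}.$$

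If either vector is zero, replace it by any nonzero vector when choosing the index. Finally, take $K$ large enough and pad $S$ and $T$ with zero rows. ∎

### A.2. Proof of Lemma 2

Write $[t]=\min\{1,\max\{0,t\}\}$. If node $l$ is the output of a NOR gate with inputs $s,s'$, set $g_l(y)=[2-3\max\{y_s,y_{s'}\}]$. For the two outputs of a PURIFY gate with input $s$, use $[4y_s-1]$ and $[4y_s-2]$.

If $|y_l-g_l(y)|\le0.1$ for all $l$, then $y$ rounds to a solution. Indeed, whenever the rounded inputs prescribe an output, $g_l$ equals that output. In addition, the first PURIFY function is $1$ when $y_s\ge1/2$, and the second is $0$ when $y_s\le1/2$.

By the Weierstrass theorem, fix rational polynomials that approximate these three functions within $0.01$ on $[-3,3]^2$. Let their degrees be at most $E_0$ and their weights at most an integer $C_0\ge1$. Write $p_l$ for the approximation of $g_l$. Choose an odd $E>E_0$ so large that $0.51^E\le0.01$ and $(M/2)^E>1+C_0M^{E_0}$ for all $M\ge3$. Define

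$$G_l(y)=y_l+(y_l/2)^E-p_l(y).$$

Let $M=\|y\|_\infty$, and suppose $\|G(y)\|\le0.01$. If $M\ge3$, a coordinate with $|y_l|=M$ would have $|G_l(y)|>1$. So $M<3$, and hence $|y_l+(y_l/2)^E-g_l(y)|\le0.02$ for all $l$. The first two terms have the same sign, so $|y_l|\le1.02$. It follows that $|y_l-g_l(y)|\le0.03$, and $y$ rounds to a solution.

For any $y$ with $M\ge1$, we have $y^\top G(y)\ge2^{-E}M^{E+1}-rC_0M^E$. This is nonnegative when $\|y\|\ge\rho=2^EC_0r^2$. ∎

### A.3. Proof of Lemma 3

Put $\sigma=a^{-2K}$ and $A=Ka$. Lemma 1 gives

$$\sigma\|u\|\|y\|\le\|B(u)y\|\le A\|u\|\|y\|\qquad\text{for all }u,y.\tag{5}$$

Choose

$$\mu=\frac\sigma{4\rho},\qquad\eta=\frac{\sigma\mu^{2E+1}}{200},\qquad\zeta=\frac{\eta\sigma}{4A}.$$

These numbers are at least $a^{-O(1)}$. The bounds on time and weight follow from (2), since $E$ is constant and the entries of $S$ and $T$ have magnitude at most $1$.

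By homogeneity, it suffices to consider $\|u\|^2+\|v\|^2=1$ and $\|\Phi(u,v)\|<\zeta$. We have $u\ne0$, since otherwise $\|\Phi\|=\eta>\zeta$. Abbreviate $B=B(u)$ and $y=y(u,v)$, so that

$$\Phi=\eta v+\|u\|^{2E}BG(y).\tag{6}$$

*First, $\|y\|<\rho$.* Otherwise Lemma 2 gives

$$v^\top\Phi=\eta\|v\|^2+\|u\|^{2E+2}\,y^\top G(y)\ge\eta\|v\|^2 .$$

Then $\|v\|\le\zeta/\eta=\sigma/(4A)$, so $\|u\|\ge1/2$. By (5), $\|y\|\le A\|v\|/\|u\|\le1/2<\rho$, a contradiction.

*Second, $\|u\|\ge\mu$.* By (6), the vector $v'=v-\Phi/\eta$ lies in the range of $B$. Hence (5) gives

$$\sigma\|u\|\|v'\|\le\|B^\top v'\|\le\rho\|u\|^2+A\|u\|\,\frac\sigma{4A}.$$

So $\|v'\|\le\rho\|u\|/\sigma+1/4$, and $\|v\|\le\rho\|u\|/\sigma+1/2$. Therefore

$$1\le\|u\|+\|v\|\le\frac{2\rho}\sigma\|u\|+\frac12,$$

which gives $\|u\|\ge\mu$.

Finally, (5) and (6) give $\sigma\mu^{2E+1}\|G(y)\|\le\|\Phi-\eta v\|\le2\eta$. Thus $\|G(y)\|\le0.01$. ∎

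### A.4. Proof of Lemma 4

We construct a random point with the required bias and then discretize its distribution.

**Powers of linear forms.** Apply the identity

$$w_{l_1}\cdots w_{l_D}=\frac1{2^DD!}\sum_{s\in\{\pm1\}^D}s_1\cdots s_D\,(s_1w_{l_1}+\dots+s_Dw_{l_D})^D$$

to each monomial of $Q$. Since $D$ is odd, negative signs can be absorbed into the linear forms. The resulting nonnegative coefficients sum to at most $\Lambda$. Divide them by $\Lambda$ and place the remaining probability on the zero vector. This defines a random integer vector $z$, with at most $(2n)^D+1$ values, such that

$$\|z\|\le D,\qquad\mathbb E\,(z^\top w)^D=Q(w)/\Lambda .\tag{7}$$

**Powers from signs.** Let $H_D$ be the monic Hermite polynomial of degree $D$ for the standard Gaussian density $\varphi$. Let $\gamma=(\gamma_0,\dots,\gamma_q)$ be a standard Gaussian vector. If $\gamma_0$ and $\gamma'$ are jointly Gaussian and standard with correlation $\varrho$, then $\mathbb E[H_D(\gamma_0)\mid\gamma']=\varrho^DH_D(\gamma')$. So for nonzero $\xi\in\mathbb R^{q+1}$,

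$$\mathbb E\big[H_D(\gamma_0)\operatorname{sign}(\xi^\top\gamma)\big]=(\xi_0/\|\xi\|)^D\;\mathbb E\big[H_D(\gamma_0)\operatorname{sign}\gamma_0\big].$$

Let $g_0$ have density proportional to $\max\{H_D,0\}\,\varphi$, and let $g_1,\dots,g_q$ be standard Gaussians. Take these and $z$ to be independent. Since $H_D$ is odd, the symmetry $\gamma\mapsto-\gamma$ turns the last identity into

$$\mathbb E\operatorname{sign}(\xi^\top g)=\beta\,(\xi_0/\|\xi\|)^D,\qquad\beta=\frac{\mathbb E[H_D(\gamma_0)\operatorname{sign}\gamma_0]}{\mathbb E|H_D(\gamma_0)|}.\tag{8}$$

The numerator of $\beta$ equals $2\varphi(0)H_{D-1}(0)$, whose magnitude is $\sqrt{2/\pi}\,(D-2)!!\ge1/2$. The denominator is at most $\sqrt{D!}$. Thus $|\beta|\ge1/(2D!)$.

**The random point.** Define

$$x=\delta g_0z+\sum_{l=1}^qg_lt_l .$$

Fix $w$ as in the lemma, and write $Z=Z(w)$. Conditioning on $z$ and applying (8) gives

$$\mathbb E\operatorname{sign}(w^\top x)=\beta\Big(\frac\delta Z\Big)^D\,\mathbb E\Big[(z^\top w)^D\Big(1+\frac{\delta^2(z^\top w)^2}{Z^2}\Big)^{-D/2}\Big].$$

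For $t\ge0$ we have $0\le1-(1+t)^{-D/2}\le Dt/2$. By (7), the last expectation therefore differs from $Q(w)/\Lambda$ by at most

$$\frac{D^{D+3}\delta^2}{2\alpha^2}=\frac\delta{2\Lambda}\le\frac\alpha{2\Lambda}.$$

Since $|Q(w)|\ge\alpha$ and $Z\le1$, we obtain

$$|\mathbb E\operatorname{sign}(w^\top x)|\ge\frac{\alpha\,\delta^D}{4\Lambda D!}=8\varepsilon .$$

Given $z$ and $g_0$, the variable $w^\top x$ is Gaussian with standard deviation $Z\ge\alpha$, so its density is at most $1/\alpha$. Hence, for one sign $s$,

$$\Pr[s\,w^\top x>\tau]\ge\tfrac12+4\varepsilon-\tau/\alpha=\tfrac12+3\varepsilon.\tag{9}$$

**Discretization.** Let $M=\lceil(q+2)/\varepsilon\rceil$. Replace each $g_l$ by the uniform distribution on $2M$ rational approximate quantiles, so that the probability of every half-line changes by at most $1/M$. These quantiles can be computed by one-dimensional numerical integration in time polynomial in $M$ and $D^D$.

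Replace $z$ by the uniform distribution on a multiset of size $((2n)^D+1)M$, with total variation error at most $1/M$. Let $Y$ consist of the points $x$ obtained from all combinations of these values. None of these choices depends on $w$.

Make the $q+2$ replacements one at a time. With the other variables fixed, the event $s\,w^\top x>\tau$ is a half-line in $g_l$, the whole line, or empty. So each replacement changes its probability by at most $1/M$. By (9), at least a $\frac12+2\varepsilon$ fraction of $Y$ satisfies $s\,w^\top x>\tau$, and this exceeds $(1+\varepsilon)/2$.

Finally, $|Y|=((2n)^D+1)\,M\,(2M)^{q+1}$ and $1/\varepsilon=(D\Lambda/\alpha)^{O(D^2)}$. These give the stated size and running time. ∎
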